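\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}

\begin{document}

\title{Iterative approximations for nonlinear boundary value problems with discontinuous inputs under a sharp nonresonance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The system $\dot x=Ax+g(x)+u(t)$ is studied with a bounded measurable input and an affine boundary condition under which the linear part is uniquely solvable. Zuyev and Benner proved that the simple iteration converges if the Lipschitz constant $L$ of $g$ is small. Here each iteration is supplemented by a piecewise constant correction of the input, obtained from a convex program of fixed finite size. For globally Lipschitz $g$, the corrected scheme converges geometrically from every initial function whenever $L<L_*$, where $L_*$ is the threshold above which uniqueness fails for some $g$. As the grid is refined, its contraction factor tends to the best value that a one-step rule using only the residual can guarantee. For each individual $g\in C^1(\R^n;\R^n)$ with bounded derivative, the nonresonance condition that ensures convergence is shown to be equivalent to unique solvability with Lipschitz dependence on the input. The results are applied to periodic trajectories of a Li\'enard system and of a chemical reaction model.
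\end{abstract}

\noindent\textbf{Novelty statement.}
\begin{itemize}\itemsep0pt
\item A derivative-free iteration that converges geometrically for every global Lipschitz constant below the uniqueness threshold
\item The exact optimal contraction factor of one-step rules based on the residual, for a given Lipschitz constant
\item Necessity of the Lasota--Opial condition for Lipschitz well-posedness, for each $C^1$ nonlinearity on $\R^n$ with bounded derivative
\item Convergence rates independent of the period when the linear comparison systems have no nonzero bounded solutions on $\R$
\end{itemize}

\section{Introduction}

Periodic operation of chemical reactors leads to boundary value problems whose inputs switch between extreme values~\cite{ZSB}. With this application in view, Zuyev and Benner~\cite{ZB} studied the problem
\begin{gather}
\dot x(t)=Ax(t)+g(x(t))+u(t),\qquad t\in[0,\tau],\label{sys}\\
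\B(x)=\beta .\label{bc}
\end{gather}
Here $A$ is a real $n\times n$ matrix, $u\in L^\infty([0,\tau];\R^n)$, $\beta\in\R^n$, and $\B$ is a bounded linear map from $X=C([0,\tau];\R^n)$ to $\R^n$. Solutions are Carath\'eodory solutions. The periodic problem corresponds to $\B(x)=x(\tau)-x(0)$ and $\beta=0$. As in~\cite{ZB}, we assume throughout that
\begin{equation}
\det\B_\tau\ne0,\qquad\text{where }\B_\tau=\B(e^{tA}).\tag{H}
\end{equation}
Put $E(t)=e^{tA}\B_\tau^{-1}$ and $(Vw)(t)=\int_0^te^{(t-s)A}w(s)\,ds$. The Green operator of the linear part is $G=(I-E\B)V$, and the solutions of \eqref{sys}--\eqref{bc} are the fixed points of
\[
\F(x)=E\beta+G\bigl(g(x)+u\bigr).
\]
Theorem~2.1 of~\cite{ZB} gives a unique solution with values in a closed convex domain $D'$, as the limit of the simple iteration $x^{(k+1)}=\F(x^{(k)})$. It requires that $\F$ preserve $C([0,\tau];D')$, that $\|g'\|\le L$ and $\|e^{tA}\|\le Me^{\omega|t|}$ for $|t|\le\tau$, and that
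\begin{equation}\label{old}
\frac{LM(e^{\omega\tau}-1)}{\omega}\bigl(1+M\|\B_\tau^{-1}\|e^{\omega\tau}\|\B\|_0\bigr)<1,
\end{equation}
where $\|\B\|_0$ is the norm of $\B$ on functions vanishing at $t=0$. For the periodic problem with $A=-I$, inequality \eqref{old} forces $L<e^{-\tau}/\tau$. The same authors later extended the periodic case to Hilbert spaces under a similar smallness condition~\cite{ZBgas}. In~\cite{ZBlie}, they treated control-affine systems by Lie series for small periods and by incremental stability.

Two older lines of work go beyond \eqref{old}. The first applies the contraction principle in a better norm, such as that of $L^2$; see, e.g.,~\cite{Maw76}. The second goes back to Lasota and Opial~\cite{LO,Op} and is surveyed in~\cite{Maw13}. It derives existence and uniqueness from the absence of nonzero solutions to a family of linear homogeneous problems. This approach yields best possible constants for classes of equations, but it rests on topological fixed point theorems, and successive approximations may diverge inside its range (cf.~\cite{BSW} and Section~\ref{sec:per}). For smooth $g$, damped Newton methods converge globally if the inverses of the linearizations are uniformly bounded~\cite{BR}. The standard estimates for these methods involve the Lipschitz constant of $g'$ and the initial residual.

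This paper closes the gap between the range of iteration and the range of uniqueness for \eqref{sys}--\eqref{bc}. Our main result, Theorem~\ref{main}, replaces \eqref{old} by the Lasota--Opial condition. Existence and uniqueness under this condition are classical. The new part is a modification of the simple iteration that contracts the residual by a fixed factor for all nonlinearities of the class, all inputs and all initial functions. If only a global Lipschitz constant $L$ is known, the condition reads $L<L_*$, where
\begin{equation}\label{Lstar}
L_*=\inf\Bigl\{\esssup_{t\in[0,\tau]}\frac{|\dot y(t)-Ay(t)|}{|y(t)|}\;:\;y\text{ is Lipschitz and nowhere zero},\ \B(y)=0\Bigr\}
\end{equation}
and $\inf\emptyset=\infty$. We also prove that the condition is sharp, both for this class and for individual nonlinearities, and we determine the best one-step factor for this class. We are not aware of earlier versions of these statements.

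Three known ideas enter the arguments. A descent direction common to a convex set of nonsingular matrices appears in Clarke's inverse function theorem~\cite{Cl}. Worst-case residuals are minimized in robust least squares~\cite{EL}. Convexification by fast switching comes from the theory of relaxed controls~\cite{Wa}.

Section~\ref{sec:it} presents the scheme and its convergence. Section~\ref{sec:nec} contains the converse results (Theorems~\ref{conv} and~\ref{opt}). Section~\ref{sec:newt} uses the scheme to globalize Newton's method. Periodic problems are treated in Section~\ref{sec:per} and the reaction model in Section~\ref{sec:chem}. Section~\ref{sec:conc} concludes the paper, and two technical lemmas are proved in the Appendix.

\emph{Notations.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for induced norms of matrices and operators and for the norms of $X$ and $L^\infty=L^\infty([0,\tau];\R^n)$. The set of Lipschitz functions $x\in X$ with $\B(x)=\beta$ is $W_\beta$. The \emph{residual} of $x\in W_\beta$ is
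\[
R(x)=Ax+g(x)+u-\dot x\in L^\infty .
\]
The letter $\K$ denotes a nonempty compact convex set of real $n\times n$ matrices, and $\K\zeta=\{J\zeta:J\in\K\}$. In particular, $\K_L=\{J:\|J\|\le L\}$. The set $\J(\K)$ of measurable functions $[0,\tau]\to\K$ is compact and metrizable in the weak$^*$ topology. We use Filippov's lemma~\cite{Fi} in the following form: if $y\in X$, $w$ is measurable and $w(t)\in\K y(t)$ a.e., then $w=Jy$ for some $J\in\J(\K)$.

\section{Corrected iteration method}\label{sec:it}

We say that $g:\R^n\to\R^n$ has \emph{slopes in} $\K$ if
\[
g(\xi)-g(\eta)\in\K(\xi-\eta)\qquad\text{for all }\xi,\eta\in\R^n .
\]
This holds if $g\in C^1$ and $g'(\xi)\in\K$ for all $\xi$. For $\K=\K_L$, it means that $g$ is $L$-Lipschitz. For $J\in\J(\K)$, define
\[
T_J:W_0\to L^\infty,\qquad T_Jy=\dot y-(A+J)y .
\]
The operator $G$ maps $L^\infty$ bijectively onto $W_0$, and it is compact as an operator into $X$. Since $T_JG=I-JG$, the Fredholm alternative shows that $T_J$ is injective if and only if it is surjective.

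We call $\K$ \emph{nonresonant} if $T_J$ is injective for every $J\in\J(\K)$. This is the Lasota--Opial condition. Let $\rho(\K)$ be the least constant such that
\begin{equation}\label{rho}
\|y\|\le\rho(\K)\,\|T_Jy\|\qquad\text{for all }y\in W_0,\ J\in\J(\K),
\end{equation}
with $\rho(\K)=\infty$ if there is none.

\begin{lemma}\label{lem:rho}
The set $\K$ is nonresonant if and only if $\rho(\K)<\infty$. The ball $\K_L$ is nonresonant if and only if $L<L_*$, and in this case
\[
\frac1{L_*-L}\le\rho(\K_L)\le e^{(\|A\|+L)\tau}\Bigl(\tau+\frac1{L_*-L}\Bigr).
\]
\end{lemma}

\begin{proof}
Inequality \eqref{rho} with a finite constant implies injectivity. If $\rho(\K)=\infty$, there are $y_m\in W_0$ and $J_m\in\J(\K)$ with $\|y_m\|=1$ and $T_{J_m}y_m\to0$. The functions $y_m$ have a common Lipschitz constant. Along a subsequence, $y_m\to y$ uniformly and $J_m\to J\in\J(\K)$ weakly$^*$. Passing to the limit in the integrated equation gives $y\in W_0$, $\|y\|=1$ and $T_Jy=0$.

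Suppose that $\rho=\rho(\K_L)<\infty$. Let $y$ be admissible in \eqref{Lstar} with quotient at most $L+\varepsilon$, where $\varepsilon>0$. For
\[
J=\frac{L}{L+\varepsilon}\,\frac{(\dot y-Ay)y^\top}{|y|^2}\in\J(\K_L)
\]
we have $\|T_Jy\|\le\varepsilon\|y\|$, so $\rho\varepsilon\ge1$. Hence $L_*\ge L+1/\rho$.

Conversely, let $L<L_*$, $J\in\J(\K_L)$ and $y\in W_0$. Put $\delta=\|T_Jy\|$ and $m=\min_t|y(t)|$. If $m>0$, then $L_*\le L+\delta/m$. Thus $m\le\delta/(L_*-L)$ in all cases. Gr\"onwall's inequality, started at a minimum point of $|y|$, gives $\|y\|\le(m+\delta\tau)e^{(\|A\|+L)\tau}$, which proves the upper bound.
\end{proof}

In the rest of this section, $\K$ is nonresonant and $0\in\K$. The latter is a normalization. Indeed, any $J_0\in\K$ can be moved from $g$ into $A$. This leaves the family $\{T_J\}$ unchanged, and $A+J_0$ satisfies (H) by nonresonance. Put $L=\max_{J\in\K}\|J\|$, $\rho=\rho(\K)$, and
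\begin{equation}\label{q}
q=\frac{L\rho}{1+L\rho}\quad\text{if }\K=\K_L,\qquad
q=\frac{L\rho}{\sqrt{1+L^2\rho^2}}\quad\text{otherwise}.
\end{equation}
Consider the convex, positively homogeneous function
\[
\psi(v,\zeta)=\max_{J\in\K}|J\zeta-v|,\qquad v,\zeta\in\R^n .
\]
It is $L$-Lipschitz in $\zeta$ and satisfies $\psi(v,\zeta)\ge|v|$. For $\K=\K_L$, it equals $|v|+L|\zeta|$.

Fix a grid $t_j=j\Delta t$, $j=0,\dots,N$, with $\Delta t=\tau/N$. Let $S_N$ be the space of functions $v$ that take a constant value $v_j\in\R^n$ on each cell $[t_{j-1},t_j)$. Given $x^{(0)}\in X$, the \emph{corrected iteration} is
\begin{equation}\label{scheme}
x^{(k+1)}=\F(x^{(k)})+Gv^{(k)},
\end{equation}
where $v^{(k)}$ is any minimizer over $v\in S_N$ of
\begin{equation}\label{prog}
\max_{1\le j\le N}\psi\Bigl(v_j,\ \F(x^{(k)})(t_j)-x^{(k)}(t_j)+(Gv)(t_j)\Bigr).
\end{equation}
Thus \eqref{scheme} is the simple iteration with the input $u+v^{(k)}$ in place of $u$. The function \eqref{prog} of $nN$ real variables is convex and coercive, so it has a minimizer. For $\K=\K_L$, its minimization is a second-order cone program. The constants $\rho$ and $L_*$ do not enter \eqref{scheme}--\eqref{prog}.

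The next lemma is the central step. It provides one correction that works for all slopes in $\K$ simultaneously.

\begin{lemma}\label{lem:key}
For every $r\in L^\infty$, there is $v\in L^\infty$ such that $d=G(r+v)$ satisfies
\[
\psi(v(t),d(t))\le q\|r\|\qquad\text{for a.e. }t\in[0,\tau].
\]
\end{lemma}

\begin{proof}
By homogeneity, we may assume that $\|r\|=1$. Let $p(a,\zeta)$ be the point of the compact convex set $\K\zeta$ nearest to $a\in\R^n$. The map $p$ is continuous. Indeed, if $(a_m,\zeta_m)\to(a,\zeta)$, then every cluster point of the bounded sequence $p(a_m,\zeta_m)$ is a point of $\K\zeta$ nearest to $a$, and this point is unique.

Fix $h\in(0,1]$, put $a(t)=(1-h)r(t)$, and define
\[
\Theta:X\to X,\qquad\Theta(d)=G\bigl(hr+p(a,d)\bigr).
\]
This map is continuous and sends bounded sets to relatively compact sets. Suppose that $d=s\Theta(d)$ with $s\in[0,1]$. By Filippov's lemma, $p(a,d)=Jd$ with $J\in\J(\K)$. Hence $d\in W_0$ and $T_{sJ}d=shr$. Since $0\in\K$, we have $sJ\in\J(\K)$, and \eqref{rho} yields
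\begin{equation}\label{apriori}
\|d\|\le\rho h .
\end{equation}
By Schaefer's theorem (see~\cite{De}), a completely continuous map with such an a priori bound has a fixed point $d$. Put $w=p(a,d)$ and $v=w-a$. Then $r+v=hr+w$, so $d=G(r+v)$.

Let $\K=\K_L$. Then $\K d(t)$ is the ball of radius $L|d(t)|$ about the origin, so $|v|=\max\{|a|-L|d|,0\}$. By \eqref{apriori},
\[
\psi(v,d)=|v|+L|d|=\max\{|a|,L|d|\}\le\max\{1-h,L\rho h\}.
\]
The choice $h=1/(1+L\rho)$ gives the claim.

For general $\K$, fix $t$ and $z\in\K d(t)$. The projection inequality $\langle a-w,z-w\rangle\le0$ gives
\begin{align*}
|z-v|^2&=|a|^2+2\langle a,z-w\rangle+|z-w|^2\\
&\le|a|^2+2\langle w,z-w\rangle+|z-w|^2
=|a|^2+|z|^2-|w|^2\le(1-h)^2+(L\rho h)^2 .
\end{align*}
For $h=1/(1+L^2\rho^2)$, the last expression equals $q^2$.
\end{proof}

The fixed point of $\Theta$ is never computed. It only serves to bound the optimal value of the convex program. The cost of restricting $v$ to $S_N$ is described by
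\begin{equation}\label{qN}
q_N=q+L\bigl(5+5\|A\|\|G\|+\|E\B\|\bigr)\Delta t ,
\end{equation}
where the norms are those of $G:L^\infty\to X$ and $E\B:X\to X$. If $\B(x)$ depends only on $x(0)$ and $x(\tau)$, the term $\|E\B\|$ is omitted.

\begin{lemma}\label{lem:grid}
Let $q_N<1$ and $r\in L^\infty$. If $v\in S_N$ minimizes $\max_j\psi\bigl(v_j,G(r+v)(t_j)\bigr)$, then
\[
\psi\bigl(v(t),G(r+v)(t)\bigr)\le q_N\|r\|\qquad\text{for a.e. }t\in[0,\tau].
\]
\end{lemma}

The proof is given in the Appendix.

\begin{theorem}\label{main}
Let $\K\ni0$ be nonresonant; for example, let $\K=\K_L$ with $L<L_*$. Fix $N$ so large that $q_N<1$. Let $g:\R^n\to\R^n$ have slopes in $\K$, and let $u\in L^\infty$ and $\beta\in\R^n$.

Then \eqref{sys}--\eqref{bc} has exactly one solution $x^*$. For every $x^{(0)}\in X$ and all $k\ge1$, the sequence \eqref{scheme} satisfies
\begin{equation}\label{rate}
\|R(x^{(k+1)})\|\le q_N\|R(x^{(k)})\|,\qquad
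\|x^{(k)}-x^*\|\le\rho\,q_N^{k-1}\|R(x^{(1)})\| .
\end{equation}
Moreover, the map $u\mapsto x^*$ is $\rho$-Lipschitz from $L^\infty$ to $X$.
\end{theorem}

\begin{proof}
For $x,\tilde x\in W_\beta$, Filippov's lemma gives $J\in\J(\K)$ with $g(x)-g(\tilde x)=J(x-\tilde x)$. Then $R(\tilde x)-R(x)=T_J(x-\tilde x)$, and therefore
\begin{equation}\label{stab}
\|x-\tilde x\|\le\rho\|R(x)-R(\tilde x)\| .
\end{equation}
This proves uniqueness.

For $k\ge1$, the function $x=x^{(k)}$ belongs to $W_\beta$. Put $r=R(x)$, $v=v^{(k)}$ and $d=x^{(k+1)}-x$. Since $x=E\beta+G(\dot x-Ax)$, we have $\F(x)-x=Gr$. Hence $d=G(r+v)$, and \eqref{prog} is the function minimized in Lemma~\ref{lem:grid}. Furthermore,
\[
R(x+d)=r+g(x+d)-g(x)-(\dot d-Ad)=g(x+d)-g(x)-v .
\]
As $g$ has slopes in $\K$, it follows that $|R(x+d)|\le\psi(v,d)\le q_N\|r\|$ a.e. This is the first inequality in \eqref{rate}.

By \eqref{stab}, the sequence $x^{(k)}$ is a Cauchy sequence in $X$. Its limit $x^*$ is a fixed point of $\F$, because $\F$ is continuous and $\F(x^{(k)})-x^{(k)}=GR(x^{(k)})\to0$. The second inequality in \eqref{rate} follows from \eqref{stab} with $\tilde x=x^*$. Finally, the solution $\tilde x$ for another input $\tilde u$ has residual $u-\tilde u$, so \eqref{stab} gives the Lipschitz bound.
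\end{proof}

The grid depends only on $A$, $\B$, $\tau$ and $\K$. It is not refined during the iteration, and the limit is nevertheless the exact solution.

\begin{remark}\label{rem:comp}
The left-hand side of \eqref{old} is an upper bound for $L\|G\|$. If $L\|G\|<1$, the identity $y=G(T_Jy+Jy)$ gives $\rho(\K_L)\le\|G\|/(1-L\|G\|)$. Thus \eqref{old} implies $L<L_*$ and $q\le L\|G\|$.

The gain can be infinite. Let $n=1$, $A=0$ and $\B(x)=x(0)+x(\tau)$. Every $y\in W_0$ has a zero, so $L_*=\infty$ and Theorem~\ref{main} covers all Lipschitz functions $g$. On the other hand, $e^{i\pi t/\tau}$ is an eigenfunction of $G$ with eigenvalue $\tau/(i\pi)$. For $g(\xi)=L\xi$ with $L>\pi/\tau$, the simple iteration therefore diverges from some initial functions.
\end{remark}

\begin{remark}\label{rem:dom}
Suppose that $g$ is given only on a closed convex set $D'$ and is $L$-Lipschitz there, with $L<L_*$. Let $\Pi$ be the metric projection onto $D'$. Theorem~\ref{main} applies to the $L$-Lipschitz map $g\circ\Pi$ and produces a limit $x^*$. The original problem has a solution with values in $D'$ if and only if $x^*$ takes its values in $D'$, and then $x^*$ is the only such solution. Since $x^*=\F(\Pi x^*)$, this is the case whenever $\F$ preserves $C([0,\tau];D')$. Hence every problem covered by \cite[Theorem~2.1]{ZB} is covered here.
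\end{remark}

\section{Sharpness of the convergence conditions}\label{sec:nec}

Fix $\beta\in\R^n$. We call \eqref{sys}--\eqref{bc} \emph{Lipschitz well posed} if it has exactly one solution for each $u\in L^\infty$ and the solution map $L^\infty\to X$ is globally Lipschitz. For $g\in C^1(\R^n;\R^n)$ with bounded derivative, let
\[
\K_g=\overline{\operatorname{co}}\,\{g'(\xi):\xi\in\R^n\}.
\]
Every $x\in W_\beta$ is a solution for some input, namely for $u=\dot x-Ax-g(x)$. Rapidly switching trajectories therefore allow the linearizations to fill out the whole convex hull.

\begin{lemma}\label{lem:dense}
The set $\{g'(x(\cdot)):x\in W_\beta\}$ is weakly$^*$ dense in $\J(\K_g)$.
\end{lemma}

This lemma is also proved in the Appendix.

\begin{theorem}\label{conv}
Let $g\in C^1(\R^n;\R^n)$ have a bounded derivative.
\begin{enumerate}
\item[(a)] Problem \eqref{sys}--\eqref{bc} is Lipschitz well posed if and only if $\K_g$ is nonresonant. In this case, the least Lipschitz constant of the solution map equals $\rho(\K_g)$, and Theorem~\ref{main} applies after $g'(0)$ is moved into $A$.
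\item[(b)] If the problem has at most one solution for each $u\in L^\infty$, then every compact convex subset of the interior of $\K_g$ in $\R^{n\times n}$ is nonresonant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\K_g$ is nonresonant, Theorem~\ref{main} for the matrix $A+g'(0)$ and the set $\K_g-g'(0)$ gives well-posedness with the constant $\rho(\K_g)$.

Conversely, let the solution map be $C$-Lipschitz. Take $x\in W_\beta$, $y\in W_0$ and $s>0$. Comparing the inputs that produce $x$ and $x+sy$, we obtain
\[
s\|y\|\le C\,\|s(\dot y-Ay)-g(x+sy)+g(x)\| .
\]
Dividing by $s$ and letting $s\to0$ gives $\|y\|\le C\|T_{g'(x)}y\|$. By the Fredholm alternative, $T_{g'(x)}$ is bijective.

Now let $J\in\J(\K_g)$ and $r\in L^\infty$. By Lemma~\ref{lem:dense}, there are $x_m\in W_\beta$ with $g'(x_m)\to J$ weakly$^*$. The functions $y_m=T_{g'(x_m)}^{-1}r$ satisfy $\|y_m\|\le C\|r\|$, so they have a common Lipschitz constant. A subsequence converges uniformly to some $y\in W_0$ with $T_Jy=r$ and $\|y\|\le C\|r\|$. Thus $T_J$ is surjective, hence injective, and $\rho(\K_g)\le C$.

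(b) Let $\Phi_J$ be the fundamental matrix of $\dot y=(A+J)y$ with $\Phi_J(0)=I$, and put $\Delta(J)=\det\B(\Phi_J)$. The operator $T_J$ is injective exactly when $\Delta(J)\ne0$. By the Arzel\`a--Ascoli theorem and uniqueness for the Cauchy problem, weak$^*$ convergence in $\J(\K_g)$ implies uniform convergence of the fundamental matrices. So $\Delta$ is weakly$^*$ continuous.

For $x\in W_\beta$ and $\eta\in\R^n$, put $\Sigma_x(\eta)=\B(y)$, where
\[
\dot y=Ay+g(x+y)-g(x),\qquad y(0)=\eta .
\]
If $\Sigma_x(\eta)=0$, then $x$ and $x+y$ are solutions for the same input, and therefore $\eta=0$. Since $W_\beta$ is convex and $\Sigma_x(\eta)$ is continuous in $(x,\eta)$, the Brouwer degree of $\Sigma_x$ on the unit ball with respect to $0$ does not depend on $x$. We have $\Sigma_x'(0)=\B(\Phi_{g'(x)})$, so this degree equals the sign of $\Delta(g'(x))$ whenever the latter is nonzero. By Lemma~\ref{lem:dense}, $\Delta$ cannot take both signs on $\J(\K_g)$.

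Suppose that $\Delta(J)=0$ for some $J$ with values in a compact subset of the interior of $\K_g$. For a small constant matrix $Z$, the matrix $\Psi(t)=\Phi_J(t)+E(t)Z$ has a positive determinant for all $t$, and
\[
\dot\Psi=(A+J_Z)\Psi,\qquad J_Z=J\Phi_J\Psi^{-1}.
\]
As $Z\to0$, we have $J_Z\to J$ uniformly, so $J_Z\in\J(\K_g)$ for small $Z$. Since $\B(E)=I$,
\[
\Delta(J_Z)=\det\bigl(\B(\Phi_J)+Z\bigr)/\det\Psi(0).
\]
Every neighborhood of a singular matrix contains matrices with determinants of both signs, as the singular value decomposition shows. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:sharp}
For every finite $L\ge L_*$, there is $g\in C^\infty(\R^n;\R^n)$ with $\|g'\|\le L$ for which \eqref{sys}--\eqref{bc} is not Lipschitz well posed. If $L>L_*$, this problem has at least two solutions for some $u\in L^\infty$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rho} and Theorem~\ref{conv}, it suffices to find a smooth $g$ with $\K_g=\K_L$. Choose a dense sequence $J_i$ in the interior of $\K_L$, and $\varepsilon_i>0$ with $(1+\varepsilon_i)\|J_i\|\le L$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le1$. The maps
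\[
g_i(\xi)=\chi(\varepsilon_i\ln|\xi|)J_i\xi,\qquad g_i(0)=0,
\]
are smooth and compactly supported. They satisfy $g_i'(0)=J_i$ and $\|g_i'\|\le L$. Let $g$ be the sum of translates of the $g_i$ whose supports are disjoint and form a locally finite family.
\end{proof}

We turn to the contraction factor. A \emph{residual rule} is an arbitrary map $\mathcal D:L^\infty\to W_0$, used to pass from $x\in W_\beta$ to $x+\mathcal D(R(x))$. The simple iteration is the rule $\mathcal D=G$. Its damped versions, its versions with another fixed linear part, and the scheme \eqref{scheme} with a fixed choice of minimizers are residual rules as well.

\begin{theorem}\label{opt}
Let $L>0$ and $0\le\theta<1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some residual rule satisfies $\|R(x+\mathcal D(R(x)))\|\le\theta\|R(x)\|$ for all $x\in W_\beta$, all $u\in L^\infty$ and all $L$-Lipschitz $g:\R^n\to\R^n$.
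\item[(ii)] Some residual rule has this property for all linear maps $g(\xi)=J\xi$ with $\|J\|\le L$.
\item[(iii)] $L<L_*$ and $\theta\ge L\rho(\K_L)/(1+L\rho(\K_L))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (iii), and let $\mathcal D(r)$ be the function $d$ from Lemma~\ref{lem:key}. The formula for $R(x+d)$ in the proof of Theorem~\ref{main} gives (i). Clearly, (i) implies (ii).

Assume (ii). For any $g$, each $r\in L^\infty$ occurs as a residual for a suitable input. Hence $d=\mathcal D(r)$ satisfies $\|r+Ad-\dot d+Jd\|\le\theta\|r\|$ for every constant $J\in\K_L$. Taking the supremum over a countable dense set of such $J$ gives
\[
|r+Ad-\dot d|+L|d|\le\theta\|r\|\quad\text{a.e.}
\]
In particular, $\|d\|\le\theta\|r\|/L$, and $\|r-T_Jd\|\le\theta\|r\|$ for all $J\in\J(\K_L)$, including the nonconstant ones.

Fix such a $J$ and any $r_0\in L^\infty$. Put $d_k=\mathcal D(r_k)$ and $r_{k+1}=r_k-T_Jd_k$. Then $\|r_k\|\le\theta^k\|r_0\|$ and $\|d_k\|\le\theta^{k+1}\|r_0\|/L$. Since $\dot d_k=(A+J)d_k+r_k-r_{k+1}$, the series $y=\sum_kd_k$ and the series of derivatives both converge in the supremum norm. We obtain $y\in W_0$ with
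\[
T_Jy=r_0,\qquad\|y\|\le\frac{\theta}{L(1-\theta)}\|r_0\| .
\]
Thus $T_J$ is surjective, hence injective, and $L\rho(\K_L)\le\theta/(1-\theta)$. Together with Lemma~\ref{lem:rho}, this is (iii).
\end{proof}

By \eqref{q} and \eqref{qN}, the scheme \eqref{scheme} attains the optimal factor up to $O(1/N)$.

\section{Newton's method}\label{sec:newt}

For $x\in W_\beta$, Newton's step for the equation $\F(x)-x=0$ leads to $x+T_{g'(x)}^{-1}R(x)$. Its analysis in \cite[Section~3]{ZB} concerns periodic problems and needs a Kantorovich inequality, which limits the size of $u$ and $x^{(0)}$. For globally defined $g$, the step \eqref{scheme} can serve as a safeguard that removes these restrictions.

\begin{theorem}\label{newton}
Let $\K$ and $N$ be as in Theorem~\ref{main}. Let $g\in C^1(\R^n;\R^n)$ satisfy $g'(\xi)\in\K$ for all $\xi$, and let $g'$ be $H$-Lipschitz with $H>0$. Start from any $x^{(0)}\in W_\beta$. At each iteration, compute both the step \eqref{scheme} and Newton's step, and keep the one with the smaller residual norm. If $k_0\ge0$ is an integer with $H\rho^2q_N^{k_0}\|R(x^{(0)})\|\le1$, then
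\[
\|x^{(k_0+j)}-x^*\|\le\frac{2}{H\rho}\,2^{-2^j},\qquad j=0,1,\dots
\]
\end{theorem}

\begin{proof}
Newton's correction $d=T_{g'(x)}^{-1}R(x)$ exists and satisfies $\|d\|\le\rho\|R(x)\|$. The resulting residual $g(x+d)-g(x)-g'(x)d$ has norm at most $\frac12H\rho^2\|R(x)\|^2$. Hence the numbers $\varepsilon_k=\frac12H\rho^2\|R(x^{(k)})\|$ satisfy $\varepsilon_{k+1}\le\min\{q_N\varepsilon_k,\varepsilon_k^2\}$. It follows that $\varepsilon_{k_0}\le\frac12$ and $\varepsilon_{k_0+j}\le2^{-2^j}$. It remains to apply \eqref{stab}.
\end{proof}

\section{Periodic trajectories}\label{sec:per}

From now on, $\B(x)=x(\tau)-x(0)$ and $\beta=0$. We write $\rho_\tau(\K)$ for the constant in \eqref{rho}; its definition does not require (H). The hypothesis of the next theorem is familiar from the theory of exponential dichotomies~\cite{SS}.

\begin{theorem}\label{allper}
We have $\sup_{\tau>0}\rho_\tau(\K)<\infty$ if and only if no system $\dot y=(A+J(t))y$ with measurable $J:\R\to\K$ has a nonzero solution bounded on $\R$. If this holds and $0\in\K$, then there are $\Delta_0>0$ and $\bar q<1$ such that Theorem~\ref{main} applies, with $q_N\le\bar q$, for every period $\tau>0$ and every grid with $\Delta t\le\Delta_0$.
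\end{theorem}

\begin{proof}
Suppose that the supremum is infinite. After periodic extension and a shift of time, we obtain Lipschitz functions $y_m$ and measurable functions $J_m:\R\to\K$ such that
\[
\sup_\R|y_m|=|y_m(0)|=1,\qquad\esssup_\R|\dot y_m-(A+J_m)y_m|\to0 .
\]
The compactness argument of Lemma~\ref{lem:rho}, applied on an increasing sequence of intervals, gives a bounded solution on $\R$ with $|y(0)|=1$.

Conversely, let $y$ be a nonzero bounded solution. The function $z(t)=(1-2|t|/\tau)y(t)$ vanishes at both ends of $[-\tau/2,\tau/2]$ and satisfies $|\dot z-(A+J)z|\le2\sup|y|/\tau$. Hence $\rho_\tau(\K)\ge\tau|y(0)|/(2\sup|y|)$, which is unbounded in $\tau$.

If $0\in\K$ and the supremum is finite, then (H) holds for all $\tau$, and $\|G\|\le\rho_\tau(\K)$. The last assertion follows from \eqref{q} and \eqref{qN}, where the term $\|E\B\|$ is absent.
\end{proof}

\begin{remark}
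The hypothesis holds if $Q(A+J)+(A+J)^\top Q\preceq-I$ on $\K$ for some symmetric matrix $Q$. Indeed, along a bounded solution, $y^\top Qy$ is bounded and has derivative at most $-|y|^2$. Thus $y\in L^2(\R)$. Integrating between times tending to $\pm\infty$ at which $y$ tends to zero gives $y=0$. The criterion in \cite[Remark~3.2]{ZBlie} for constant input vector fields is the case of positive definite $Q$.
\end{remark}

\begin{remark}[A Li\'enard system]
Let $L\ge2$, and consider
\[
\dot x_1=x_2-\phi(x_1)+u_1,\qquad\dot x_2=-x_1+u_2,
\]
with an $L$-Lipschitz function $\phi$. The nonlinearity has slopes in $\K=\{\operatorname{diag}(-j,0):|j|\le L\}$. We claim that $\K$ is nonresonant if and only if
\[
\tau<\tau_L:=\int_0^{2\pi}\frac{d\alpha}{1+L|\sin\alpha\cos\alpha|}=4\int_0^\infty\frac{ds}{s^2+Ls+1}.
\]
The computation is of a classical type (cf.~\cite{BSW}). In the coordinates $y=e^\sigma(\sin\alpha,\cos\alpha)^\top$, the linear system reads
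\[
\dot\alpha=1-j(t)\sin\alpha\cos\alpha,\qquad\dot\sigma=-j(t)\sin^2\alpha .
\]
A nonzero periodic solution satisfies $\int_0^\tau y_1\,dt=0$, so $\alpha$ meets $\pi\mathbb Z$. These values can only be crossed upward. Hence $\alpha$ gains at least $2\pi$ per period, and $\tau\ge\tau_L$. Conversely, for $\ell\in(-2,L]$, take $j=-\ell\operatorname{sign}(\sin2\alpha)$. One turn then takes the time $\tau_\ell$, and the increment of $\sigma$ vanishes by the symmetry $\alpha\mapsto-\alpha$. The numbers $\tau_\ell$ fill $[\tau_L,\infty)$, which proves the claim.

Thus the corrected iteration converges, on a sufficiently fine grid, for all $\tau<\tau_L$. For \emph{each} $\phi\in C^1$ with $\sup\phi'=-\inf\phi'=L$, Theorem~\ref{conv} shows that the problem is Lipschitz well posed exactly for these periods. (For $\tau\in2\pi\mathbb N$, first move a linear term between $g$ and $A$ to ensure (H).) We have $\tau_2=4$, and $\tau_L\sim8L^{-1}\ln L$ as $L\to\infty$.

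The simple iteration already fails on this class for $2\pi/L\le\tau<\tau_L$, even if a constant damping coefficient $a$ is moved into $A$. Indeed, put $\nu=2\pi/\tau\in(1,L]$. For $\phi(\xi)=\pm L\xi$, its error operator has an eigenvalue of modulus $|\pm L-a|/|a+i(\nu-\nu^{-1})|$, which exceeds $1$ for one of the signs. No choice of norm removes this divergence, and the ratio of $\tau_L$ to $2\pi/L$ is unbounded.
\end{remark}

\section{A controlled chemical reaction model}\label{sec:chem}

The hydrolysis model in \cite[Section~4]{ZB} has the form \eqref{sys} on $D=(-1,\infty)^2$, with $A=-I$ and
\[
g_i(x)=k_i\bigl(e^{-\varkappa}-(1+x_1)e^{-\varkappa/(1+x_2)}\bigr),\qquad i=1,2 .
\]
The formula printed in~\cite{ZB} lacks the factor $k_i$ in the second term. We include it because the equilibrium $x=0$ stated there requires it. The parameters and input constraints are
\[
k_1=5.819\cdot10^7,\quad k_2=-8.99\cdot10^5,\quad\varkappa=17.77,\quad|u_1|\le1.798,\quad|u_2|\le0.06663 .
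\]
The existence of a periodic solution for a given bang-bang input is left open in~\cite{ZB}, and it is examined numerically there and in~\cite{ZBlie}.

\begin{corollary}
For every $\tau>0$ and every measurable input within these constraints, the model has exactly one $\tau$-periodic solution in $D$. After the change of variables and the truncation given below, this solution is the limit of \eqref{scheme}, with bounds on the step size and on the contraction factor that do not depend on $\tau$ or $u$.
\end{corollary}

\begin{proof}
Put $b=-k_2/k_1\approx0.015449$ and $k(\vartheta)=k_1e^{-\varkappa/\vartheta}$. The function $k$ increases for $\vartheta>0$, with $1.11<k(1)<1.12$, $k(1.05)<2.7$ and $k(1.11)<7$. In the variables $z_1=1+x_1$ and $z_2=1+x_2+bz_1$, the system becomes
\[
\dot z_1=-z_1-\varphi(z)+\tilde u_1,\qquad\dot z_2=-z_2+\tilde u_2,\qquad\varphi(z)=z_1k(z_2-bz_1).
\]
Here $\tilde u_1=1+k(1)+u_1\in[0.3,4]$ and $\tilde u_2=1+b+bu_1+u_2\in[0.92,1.11]$.

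On the rectangle $D'=[0,4]\times[0.92,1.11]$, we have $\vartheta=z_2-bz_1\in[0.85,1.11]$ and $b\varkappa z_1<1.1$. Moreover,
\[
\partial_1\varphi=k(\vartheta)\Bigl(1-\frac{b\varkappa z_1}{\vartheta^2}\Bigr)\le7,\qquad
0\le\partial_2\varphi=\frac{\varkappa z_1k(\vartheta)}{\vartheta^2}\le700 .
\]
For $\vartheta\le1$, we get $\partial_1\varphi\ge-1.12\,(1.1/0.85^2-1)>-0.6$. For $1\le\vartheta\le1.05$, we get $\partial_1\varphi\ge-0.27$. For $\vartheta\ge1.05$, this derivative is positive.

Replace $\varphi$ by $\varphi\circ\Pi$, where $\Pi$ is the projection onto $D'$. Since $\Pi$ acts on each coordinate separately, the truncated nonlinearity has slopes in
\[
\K=\Bigl\{-\begin{pmatrix}p_1&p_2\\0&0\end{pmatrix}:-0.6\le p_1\le7,\ 0\le p_2\le700\Bigr\}\ni0 .
\]
Let $y$ be a solution of $\dot y=(-I+J(t))y$, $J(t)\in\K$, that is bounded on $\R$. Then $\dot y_2=-y_2$ forces $y_2=0$, and $\dot y_1=-(1+p_1(t))y_1$ with $1+p_1\ge0.4$ forces $y_1=0$. Theorem~\ref{allper} thus applies to the truncated system.

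For its unique periodic solution, $z_2$ is a weighted mean of $\tilde u_2$. Also, $\dot z_1>0$ when $z_1<0.03$, and $\dot z_1<0$ when $z_1>4$. By periodicity, the solution stays in $D'$ with $z_1\ge0.03$. It therefore solves the original system in $D$. Conversely, $\varphi\ge0$ along any periodic solution in $D$, so $0<z_1\le4$ and $z_2\in[0.92,1.11]$. Such a solution solves the truncated system, which proves uniqueness.
\end{proof}

\section{Conclusions and future work}\label{sec:conc}

A finite-dimensional convex correction extends the simple iteration from the smallness condition \eqref{old} to all nonresonant classes of globally Lipschitz nonlinearities. For $C^1$ nonlinearities on $\R^n$ with bounded derivative, it covers every Lipschitz well-posed problem. For the class of $L$-Lipschitz nonlinearities, the threshold $L_*$ is exact, and $L\rho/(1+L\rho)$ is the best factor of a residual rule.

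The optimality statement concerns a single step, and methods that store earlier iterates may be faster. For sets $\K$ other than balls, we do not claim that the factor in \eqref{q} is optimal. The analysis also assumes that the integrals in $\F$ and $G$ are evaluated exactly. Quadrature errors, the computation of $L_*$ for general data, and numerical tests of the scheme remain to be studied.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
If $r=0$, the only minimizer is $v=0$. By homogeneity, we may assume that $\|r\|=1$. Put $\lambda=1+\|A\|\|G\|$. For every $w\in L^\infty$, the function $Gw$ is Lipschitz with constant $\lambda\|w\|$, because its derivative is $AGw+w$.

Let $\hat v$ and $\hat d=G(r+\hat v)$ be given by Lemma~\ref{lem:key}. Since $\psi(v,\zeta)\ge|v|$, we have $\|\hat v\|\le1$, so $\hat d$ is $2\lambda$-Lipschitz. Therefore $\psi(\hat v(t),\hat d(t_j))\le q+2L\lambda\Delta t$ a.e.\ on the $j$th cell. Let $\bar v\in S_N$ consist of the cell averages of $\hat v$. Jensen's inequality gives
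\[
\psi(\bar v_j,\hat d(t_j))\le q+2L\lambda\Delta t .
\]
The function $Y(t)=\int_0^t(\bar v-\hat v)\,ds$ is $2$-Lipschitz and vanishes at all grid points, so $\|Y\|\le\Delta t$. We have
\[
G(\bar v-\hat v)=Y-E\B(Y)+G(AY),
\]
because the right-hand side lies in $W_0$ and solves $\dot y=Ay+\bar v-\hat v$. Hence $\|G(\bar v-\hat v)\|\le(\lambda+\|E\B\|)\Delta t$. If $\B$ involves only the endpoint values, then $\B(Y)=0$ and the term $\|E\B\|$ does not arise. It follows that
\[
\max_j\psi\bigl(\bar v_j,G(r+\bar v)(t_j)\bigr)\le q':=q+L(3\lambda+\|E\B\|)\Delta t\le q_N<1 .
\]
A minimizer $v$ satisfies the same bound. In particular, $\|v\|\le1$, so $d=G(r+v)$ is $2\lambda$-Lipschitz. On the $j$th cell, we conclude that
\[
\psi(v_j,d(t))\le\psi(v_j,d(t_j))+2L\lambda\Delta t\le q'+2L\lambda\Delta t=q_N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Let $\mathcal Z$ be the weak$^*$ closure of $\{g'(x):x\in W_\beta\}$ in $\J(\K_g)$.

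We first show that $g'(s)\in\mathcal Z$ for every step function $s:[0,\tau]\to\R^n$. Given $\varepsilon>0$, choose a Lipschitz function $z$ that equals $s$ outside a set of measure $\varepsilon$. Choose also a finite Lipschitz partition of unity $\{\chi_i\}$ on $[0,\tau]$ whose supports have length at most $\varepsilon$. Let $E_1,\dots,E_n$ be the columns of $E$. Since $\B(E)=I$, the vectors $\B(\chi_iE_l)$ span $\R^n$, and some $n$ of them form a basis. Adding to $z$ a suitable linear combination of the corresponding functions $\chi_iE_l$, we obtain $x\in W_\beta$ that equals $s$ outside a set of measure $(n+1)\varepsilon$. As $g'$ is bounded, $g'(x)\to g'(s)$ weakly$^*$ when $\varepsilon\to0$.

Next, let $J$ be a step function with values in the convex hull of $g'(\R^n)$. Consider an interval on which $J=\sum_i\mu_ig'(\xi_i)$ is a fixed convex combination. Divide this interval into $m$ equal parts, divide each part in the proportions $\mu_i$, and put $s_m=\xi_i$ on the $i$th piece. Doing this on every interval of constancy gives step functions $s_m$ with $g'(s_m)\to J$ weakly$^*$. Thus $J\in\mathcal Z$.

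Finally, such step functions $J$ are dense in $\J(\K_g)$ in the $L^1$ norm. On this bounded set, $L^1$ convergence implies weak$^*$ convergence. Hence $\mathcal Z=\J(\K_g)$.
\end{proof}

\end{document}
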